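# Universality Classes of On-line Learning in the Hidden Manifold Model with Standardized Independent Latent Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Bae and Jeong observed that standardizing the latent variables of the hidden manifold model makes stochastic gradient descent (SGD) follow its Gaussian trajectory. Among the distributions of independent coordinates that they tested, only the Lorentz distribution failed. We determine the limiting dynamics for arbitrary distributions of independent latent coordinates, with no moment assumption.

We consider a network of fixed width with bounded smooth updates, an odd bounded smooth generator nonlinearity, and Gaussian feature and teacher weights. SGD makes one pass through part of a data set whose size is proportional to the dimensions and which is standardized with its own means and variances.

The distribution enters only through its *profile*, the entries of a standardized coordinate that carry a finite fraction of its variance. Whenever the profile converges, as it always does along subsequences, the dynamics converges to the small-step limit of an explicit recursion. Gaussian universality holds exactly when the profile is empty. For a fixed distribution, this means that it lies in the domain of attraction of the normal law. Every tail exponent $\alpha\in(0,2)$ gives a different universality class, and the Lorentz distribution is the case $\alpha=1$.

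## I. Introduction

The statistical physics of on-line learning began with closed equations for two-layer networks trained on Gaussian inputs [2]. These equations have since been proved and generalized [3]. The *hidden manifold model* [4] extends them to structured inputs, obtained by passing a latent vector through a random nonlinear map. Its solution rests on the *Gaussian equivalence property* (GEP), which states that the student and teacher preactivations are jointly Gaussian.

Gaussian equivalence is known for fixed weights under suitable conditions [5], and for empirical risk minimization [6]. For the dynamics, Gheissari and Jagannath [7] proved universality for mixtures of product measures with at least 24 moments, fed directly to the network. Failures caused by a few non-Gaussian directions are studied in [8].

Bae and Jeong [1] asked whether standardization alone is enough. In their simulations of the hidden manifold model it restored the Gaussian dynamics for Gaussian mixtures and many other distributions. It failed for the Lorentz (Cauchy) distribution, which they attributed to the absence of finite moments. This leaves two questions: where exactly does Gaussian universality end, and what is the dynamics beyond that point?

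Existing heavy-tailed theories do not answer the second question. They concern Gaussian vectors multiplied by a common random scale [9], or SGD in fixed dimension [10]. The closest precedents are spectral. Heavy-tailed random matrices have their own limit laws, and Heiny and Yao found the law for sample correlation matrices, which are the covariance matrices of standardized data [11]. We know of no corresponding theory for learning dynamics.

Under Assumptions 1–3 below, our findings are as follows.

- **A limit for every distribution.** Whenever the profile converges, the test law of the preactivations converges throughout training. The limit is computed by an explicit recursion (Theorem 1).
- **The exact boundary.** The GEP holds if and only if the profile is empty. Finite variance is sufficient for a fixed distribution, but it is not necessary (Theorem 2).
- **New universality classes.** A tail exponent $\alpha<2$ gives a Poisson–Dirichlet profile. This solves the Lorentz case left open in [1] (Theorem 3).

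The recursion combines dynamical mean-field theory [12] for the dense feature matrix with a collision equation for the large latent entries.

Section II recalls the model, and Section III defines the data and the recursion. Section IV states the results, and Section V derives them from four propositions proved in the appendices. Sections VI and VII contain the discussion and conclusion.

## II. Background

### A. Hidden Manifold Model

We absorb the usual factor $D^{-1/2}$ into the latent vector $c\in\mathbb R^D$. The input and the preactivations are

$$x=f(F^\top c)\in\mathbb R^N,\qquad \nu=\sum_{r=1}^Dc_r\widetilde W_r\in\mathbb R^M,\qquad \lambda=w^\top x\in\mathbb R^K .$$

The teacher and student outputs are $y=\tilde v\cdot\tilde g(\nu)$ and $\hat y=v\cdot g(\lambda)$.

### B. Dynamics of the Weights

There are $P$ samples, used one at a time. With $\lambda_\mu=w_{\mu-1}^\top x_\mu$, the updates are

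$$w_\mu=w_{\mu-1}+\tfrac1N\,x_\mu\,\Phi(\lambda_\mu,\nu_\mu,v_{\mu-1})^\top,\qquad v_\mu=v_{\mu-1}+\tfrac1N\,\Psi(\lambda_\mu,\nu_\mu,v_{\mu-1}).\tag{1}$$

**Assumption 1.** As $N\to\infty$, $D/N\to\gamma$ and $P/N\to\rho$, with $\gamma,\rho\in(0,\infty)$. The numbers $K,M$ and the vector $v_0$ are fixed. The entries of $F$, $\widetilde W$ and $\sqrt N w_0$ are independent standard Gaussians, independent of the latent data.

**Assumption 2.** The function $f$ is odd, and is bounded together with its first five derivatives. The functions $\Phi,\Psi$ are bounded together with their first three derivatives.

For the quadratic loss, $\Phi_k=-\eta v_k(\hat y-y)g'(\lambda_k)$ and $\Psi_k=-\eta(\hat y-y)g(\lambda_k)$. If $g$ and $\tilde g$ are bounded, $|v_\mu|$ stays below a deterministic constant, so these functions can be cut off in $v$. Assumption 2 therefore covers $f=\tanh$ with tanh or erf networks at any learning rate.

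### C. The Gaussian Equivalence Property

For a time $\tau\in[0,\rho)$, let $\pi^N_\tau$ be the empirical law of $(w_{\lfloor\tau N\rfloor}^\top x_\mu,\nu_\mu)$ over the unused samples $\mu>\tau N$. Together with $v_{\lfloor\tau N\rfloor}$, it determines the generalization error. We say that the GEP holds at time $\tau$ if $\pi_\tau^N$ converges to a Gaussian law. We write $d$ for the bounded Lipschitz distance between laws.

## III. Method

### A. Standardized Data Setting

**Assumption 3.** The raw $P\times D$ latent matrix has i.i.d. columns. Each column is exchangeable and almost surely non-constant. Its law may depend on $N$.

This includes i.i.d. entries from any non-degenerate distribution, with columns conditioned to be non-constant. It also includes the dimension-wise Gaussian mixtures of [1], whose parameters are drawn for each column.

We subtract the empirical mean of each column, divide by its empirical standard deviation, and divide by $\sqrt D$. The resulting matrix $\overline C=(c_{\mu r})$ satisfies

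$$\sum_\mu c_{\mu r}=0,\qquad \sum_\mu c_{\mu r}^2=P/D\longrightarrow\kappa:=\rho/\gamma .\tag{2}$$

The **profile** of a column is the point measure $\sum_\mu\delta_{c_{\mu r}}$ on $\mathbb R\setminus\{0\}$, with the vague topology. By (2), profiles lie in a compact set, so their law always converges along a subsequence. We denote the atoms of a limiting profile by $b_j$. The variance left in infinitesimal entries is

$$\sigma^2=\kappa-\sum_jb_j^2\ge0 .$$

### B. The Limiting Recursion

Let $\mathsf z$ be a standard Gaussian. For $|b|\le s$, let $\varphi_k(b,s)$ be the $k$th orthonormal Hermite coefficient of

$$z\mapsto\mathbb E f\big(bz+\sqrt{s^2-b^2}\,\mathsf z\big).$$

Only odd $k$ occur, and $\varphi_1=b\beta(s)$ with $\beta(s)=\mathbb Ef'(s\mathsf z)$. Differentiating three times in $z$ gives

$$|\varphi_k|+|\partial\varphi_k/\partial(s^2)|\le C|b|^3k^{-3/2},\qquad k\ge3.\tag{3}$$

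For sequences $\theta=(\theta_k)$ in $\mathbb R^K$ we use the norm $\|\theta\|=\sum_kk^{-3/2}|\theta_k|$.

Fix a time step $\Delta$, put $\epsilon=\Delta/\rho$, and take $J$ with $(J+1)\epsilon<1$. The recursion runs over $t=0,\dots,J$ and follows one representative latent coordinate, called the *particle*. It starts from $v^0=v_0$, $q^{00}=I_K$ and $\omega^0=0$. All new randomness introduced below is independent.

**The particle.** It has a limiting profile $(b_j)$ and a teacher weight $\widetilde W\sim\mathcal N(0,I_M)$. Each atom is independently assigned to at most one step, with probability $\epsilon$ for each step. Let $\mathcal J_t$ be the set assigned to step $t$. With a standard Brownian bridge $B$, put

$$S^t=\sum_jb_j(\mathbf 1_{j\in\mathcal J_t}-\epsilon)+\sigma\big(B((t+1)\epsilon)-B(t\epsilon)\big).\tag{4}$$

For each $k$, the particle also has a centered Gaussian sequence $(\xi_k^t)_t$ in $\mathbb R^K$ with covariance $q=(q^{tt'})$. Its state is $\theta^t=\xi^t+\omega^t$, and we write $T^t=(\theta_1^t,\widetilde W)$.

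**A sample at step $t$.** This is a tuple $Y=(\Xi,s,L,\zeta)$. Here $\Xi$ is a Poisson process of points $(b,\theta,\widetilde W)$ with intensity

$$\Pi_t=\frac1{\epsilon\kappa}\,\mathbb E\sum_{j\in\mathcal J_t}\delta_{(b_j,\theta^t,\widetilde W)} .$$

The sequence $\zeta=(\zeta^0,\dots,\zeta^t)$ is centered Gaussian with covariance $q$, and

$$s^2=\frac{\mathbb E\sigma^2}{\kappa}+\int b^2\,d\Xi,$$

$$L=(\ell,\nu)=\frac{\mathbb E[S^tT^t]}{\epsilon\kappa}+\int bT\,d(\Xi-\Pi_t)+\mathcal N\Big(0,\frac{\mathbb E[\sigma^2T^tT^{t\top}]}{\kappa}\Big).\tag{5}$$

The student preactivation of the sample is

$$\lambda=\beta(s)\ell+\sum_{k\ge3}\int\varphi_k(b,s)\theta_k\,d\Xi+\sqrt V\,\zeta^t,\tag{6}$$

$$V=\mathbb E_{\mathsf z}f(s\mathsf z)^2-s^2\beta(s)^2-\sum_{k\ge3}\int\varphi_k(b,s)^2\,d\Xi .$$

Let $\pi_t^\Delta$ be the law of $(\lambda,\nu)$. Write $\Phi(Y)=\Phi(\lambda,\nu,v^t)$ and $G(Y)=\beta(s)\Phi(Y)$.

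**Collisions.** For each $j\in\mathcal J_t$, take a new sample and insert the particle into it. This means adding the point $(b_j,\theta^t,\widetilde W)$ to $\Xi$, adding $b_j^2$ to $s^2$, and adding $b_jT^t$ to $L$. Call the result $Y_j^+$, and its norm $s_j^+$. Define

$$Z_1^t=S^t\,\mathbb EG+\sum_{j\in\mathcal J_t}b_j\big(G(Y_j^+)-\mathbb EG\big)+\epsilon\sigma^2\,\mathbb E[\partial_LG]\,T^t+\sigma\sqrt\epsilon\,\mathcal N(0,\operatorname{Cov}G),$$

$$Z_k^t=\sum_{j\in\mathcal J_t}\varphi_k(b_j,s_j^+)\,\Phi(Y_j^+),\qquad k\ge3.\tag{7}$$

**Closure.** For $t'\le t$, with sample averages taken at step $t$, set

$$\Gamma^{tt'}=\gamma\,\mathbb E\sum_kZ_k^tZ_k^{t'\top}+\mathbf 1_{t=t'}\,\Delta\,\mathbb E[V\Phi\Phi^\top],$$

$$\Upsilon^{tt'}=\gamma\,\mathbb E\sum_kZ_k^t\xi_k^{t'\top}+\Delta\,\mathbb E[\sqrt V\,\Phi\,\zeta^{t'\top}].\tag{8}$$

Let $(\chi^{tt'})_{t'\le t}$ be the least-norm solution of $\sum_{t''\le t}\chi^{tt''}q^{t''t'}=\Upsilon^{tt'}$. A solution exists because null vectors of $q$ annihilate $\xi_k$ and $\zeta$.

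Finally, let $\mathsf w^0\sim\mathcal N(0,I_K)$, and let $(\mathsf g^t)$ be an independent centered Gaussian sequence with covariance $\Gamma$. Put

$$\mathsf w^{t+1}=\mathsf w^t+\mathsf g^t+\sum_{t'\le t}\chi^{tt'}\mathsf w^{t'},\qquad q^{tt'}=\mathbb E[\mathsf w^t\mathsf w^{t'\top}],$$

$$\omega^{t+1}=\omega^t+Z^t+\sum_{t'\le t}\chi^{tt'}\omega^{t'},\qquad v^{t+1}=v^t+\Delta\,\mathbb E\Psi(\lambda,\nu,v^t).\tag{9}$$

Each step uses only quantities already defined, so there is no fixed-point problem to solve. Appendix C shows that the series converge and that $V\ge0$.

## IV. Results

### A. Arbitrary Distributions

**Theorem 1.** Suppose that Assumptions 1–3 hold and that the profile converges in law. Fix $\tau\in[0,\rho)$. There are a probability law $\pi_\tau$ and a vector $v(\tau)$ such that

$$d(\pi_\tau^N,\pi_\tau)+|v_{\lfloor\tau N\rfloor}-v(\tau)|\to0\quad\text{in probability}.$$

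For all small $\Delta$ and $t=\lfloor\tau/\Delta\rfloor$, the recursion (4)–(9) satisfies

$$d(\pi^\Delta_t,\pi_\tau)+|v^t-v(\tau)|\le C\sqrt\Delta .$$

In particular, the limit depends on the latent distribution only through the law of its limiting profile.

### B. The Gaussian Class

**Theorem 2.** Suppose that Assumptions 1–3 hold.

1. If the limiting profile is almost surely empty, the GEP holds at every $\tau<\rho$. The limit is that of Gaussian latent variables standardized in the same way. For any other limiting profile, the GEP fails at every $\tau<\rho$.
2. Let the raw entries be i.i.d. copies of a fixed non-degenerate variable $\mathsf C$. The dynamics converges to the Gaussian one if and only if $x\mapsto\mathbb E[\mathsf C^2\mathbf 1_{|\mathsf C|\le x}]$ is slowly varying at infinity. Equivalently, $\mathsf C$ lies in the domain of attraction of the normal law.

For example, Student's distribution with two degrees of freedom has infinite variance and belongs to the Gaussian class.

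### C. The Heavy-tailed Classes

**Theorem 3.** In the setting of Theorem 2(2), suppose that $\mathbb P(|\mathsf C|>x)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$. Suppose also that $\mathbb P(\mathsf C>x)/\mathbb P(|\mathsf C|>x)\to p$. Then Theorem 1 holds with $\sigma=0$ and

$$b_j=\sqrt\kappa\;\frac{e_j\,E_j^{-1/\alpha}}{\big(\sum_iE_i^{-2/\alpha}\big)^{1/2}} .\tag{10}$$

Here the $E_j$ are the points of a unit-rate Poisson process, and the $e_j$ are independent signs, equal to $+1$ with probability $p$. Under $\pi_\tau$,

$$\mathbb E\nu_1^4=3+3\kappa(1-\alpha/2).$$

Distinct exponents therefore give distinct limits.

The Lorentz distribution has $\alpha=1$ and $p=1/2$.

## V. Dynamics Convergence under Standardized Distributions

We group the samples into batches, replace the features by Gaussians, integrate them out, and take the limit of the remaining particle system. Constants may depend on $\Delta$ except where stated otherwise.

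### A. Reduction to Batches

Let $n=\lfloor\Delta N\rfloor$ and $I_t=\{tn+1,\dots,(t+1)n\}$. The *batch process* $(\hat w,\hat v)$ is (1) with $\Phi$ and $\Psi$ evaluated at the parameters held at the start of the current batch.

**Proposition 1.** For $\tau<\rho$, there are events $\Omega_N$ of probability tending to one and a constant $C$, independent of $\Delta$, such that with $t=\lfloor\tau/\Delta\rfloor$,

$$\mathbb E\big[\mathbf 1_{\Omega_N}\,|(w,v)_{\lfloor\tau N\rfloor}-(\hat w,\hat v)_{tn}|^2\big]\le C\Delta+o(1).$$

Let $X$ be the $P\times N$ matrix with rows $x_\mu$. For $u\in\mathbb R^{P\times K}$, let $\Phi^t(u)$ have rows $\mathbf 1_{\mu\in I_t}\Phi(u_\mu,\nu_\mu,v^t)$. Fixing the second layer at its predicted values gives

$$u^t=Xw^t,\qquad w^{t+1}=w^t+X^\top\Phi^t(u^t)/N .\tag{11}$$

We say that arrays $u^0,\dots,u^J$ *have the predicted limit* if, for each $t$, the empirical law of $(u_\mu^t,\nu_\mu)$ over $I_t$ converges weakly in probability to $\pi_t^\Delta$.

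### B. Gaussian Features

Given $\overline C$, the columns of $X$ are i.i.d. and centered, with covariance

$$H_{\mu\mu'}=\mathbb E_z[f(z\cdot c_\mu)f(z\cdot c_{\mu'})],\qquad z\sim\mathcal N(0,I_D).$$

Put $X^{\mathrm G}=H^{1/2}A$, where $A$ is an independent $P\times N$ standard Gaussian matrix.

**Proposition 2.** If (11) has the predicted limit with $X^{\mathrm G}$ in place of $X$, then it has that limit with $X$.

### C. The Kernel Process

Let the arrays $\boldsymbol\xi^t\in\mathbb R^{P\times K}$ have independent centered Gaussian rows, each with covariance $q$ in time. Starting from $\mathbf y^0=0$, define

$$\bar u^t=H^{1/2}\boldsymbol\xi^t+H\mathbf y^t,\qquad \mathbf y^{t+1}=\mathbf y^t+\bar\Phi^t+\sum_{t'\le t}\chi^{tt'}\mathbf y^{t'}.\tag{12}$$

Here $\bar\Phi^t=\Phi^t(\bar u^t)$, and $\chi$ acts on each row.

**Proposition 3.** The arrays $\bar u^t$ have the predicted limit. For $t'\le t$, in probability,

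$$\bar\Phi^{t\top}H\bar\Phi^{t'}/N\to\Gamma^{tt'},\qquad\bar\Phi^{t\top}H^{1/2}\boldsymbol\xi^{t'}/N\to\Upsilon^{tt'}.\tag{13}$$

**Proposition 4.** The process (11) with $X^{\mathrm G}$ can be coupled to (12) so that $|u^t-\bar u^t|_1=o_{\mathbb P}(N)$ for all $t\le J$.

### D. Proofs of the Theorems

*Proof of Theorem 1.* Propositions 2–4 show that (11) has the predicted limit. Suppose that $\hat v_{t'n}\to v^{t'}$ for $t'\le t$. By the stability property in Appendix A, the batch process then has the predicted limit through step $t$. Averaging $\Psi$ over $I_t$ gives $\hat v_{(t+1)n}\to v^{t+1}$, which completes an induction over $t$.

The rows of $\overline C$ are exchangeable. Given the earlier batches, $I_t$ is therefore a uniformly chosen subset of the unused samples. The empirical law over all unused samples thus also converges to $\pi^\Delta_t$.

Appendix A gives $|Xw|_1\le CN|w|$ for all $w$, with probability tending to one. With Proposition 1, this yields

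$$\limsup_N\mathbb E\big[d(\pi_\tau^N,\pi_t^\Delta)+|v_{\lfloor\tau N\rfloor}-v^t|\big]\le C\sqrt\Delta,$$

where $C$ does not depend on $\Delta$. By the triangle inequality, $(\pi_t^\Delta,v^t)$ is Cauchy as $\Delta\to0$. The metric $d$ is complete, and both assertions follow. ∎

*Proof of Theorem 2.* For the empty profile, $\Xi=0$, $s=1$, and $V$ is constant. Then $\pi_t^\Delta$ is Gaussian by (5) and (6), and so is its limit. Gaussian latent variables have the empty profile.

In general, $\nu_\mu$ is $\mathcal N(0,|c_\mu|^2I)$ given $\overline C$. So under $\pi_\tau$, the variable $\nu_1$ has the law of $s\mathsf z$, with $s$ independent of $\mathsf z$ and

$$\mathbb Es^2=1,\qquad\operatorname{Var}s^2=\kappa^{-1}\,\mathbb E\sum_jb_j^4 .\tag{14}$$

Its fourth moment exceeds $3$ unless the profile is almost surely empty. This proves part 1.

For part 2, by compactness we must decide when $\max_\mu|c_{\mu1}|\to0$ in probability. This holds if $\mathbb E\mathsf C^2<\infty$. Otherwise, write $\langle\cdot\rangle$ for the average over a column. For every $x$,

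$$\langle|\mathsf C|\rangle\le x+\langle\mathsf C^2\rangle^{1/2}\langle\mathbf 1_{|\mathsf C|>x}\rangle^{1/2}.$$

Hence $\langle\mathsf C\rangle^2/\langle\mathsf C^2\rangle\to0$, and centering changes the normalized column by $o(1)$ in norm. O'Brien's theorem [15] states that $\max_\mu\mathsf C_\mu^2/\sum_\mu\mathsf C_\mu^2\to0$ in probability exactly when the truncated second moment is slowly varying. ∎

*Proof of Theorem 3.* As just shown, centering does not affect the profile. After a common rescaling, the entries ordered by modulus converge to $(e_jE_j^{-1/\alpha})$, jointly with their sum of squares [16]. This gives (10).

The weights $b_j^2/\kappa$ have the Poisson–Dirichlet law with parameters $(\alpha/2,0)$, whose expected sum of squares is $1-\alpha/2$ [16]. The fourth moment now follows from (14). ∎

## VI. Discussion

### A. Dependence Created by Standardization

A non-empty profile does more than make the norm of a sample random. Each coordinate has a fixed total variance, so variance spent on one training sample is unavailable to every test sample.

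A linear version of the model, outside Assumption 2, shows the size of this effect exactly. Take $f(u)=u$, $K=M=1$, and the Hebbian rule $\Phi=\nu$. For an unused sample, (2) and exchangeability give

$$\mathbb E[\lambda\nu]=\lfloor\tau N\rfloor\,\mathbb E(c_1\cdot c_2)^2\longrightarrow\frac\tau\gamma\Big(1-\kappa^{-2}\,\mathbb E\sum_jb_j^4\Big).$$

Any model with independent centered samples of covariance $I/D$, including any Gaussian scale mixture, gives $\tau/\gamma$. The class with exponent $\alpha$ gives $\alpha/2$ times this value. For standardized Lorentz data, the overlap grows at exactly half the Gaussian rate.

### B. Limitations

The bridge in (4) comes from subtracting the empirical mean, and it is present for Gaussian data too. For this reason Theorem 2 compares with Gaussian data standardized in the same way. We do not identify that limit with the equations of [4], which assume independent samples.

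The limit is characterized by a convergent recursion, and we do not prove a continuous-time equation for it. Assumption 2 excludes the ReLU networks simulated in [1]. Dependent blocks of coordinates, teachers correlated with the data, and repeated passes are also not covered.

## VII. Conclusion

For independent latent coordinates and the smooth networks considered here, standardization erases everything about the distribution except its profile. Gaussian universality is the case in which no sample carries a finite fraction of the variance of a coordinate. Beyond it, the dynamics still has a deterministic limit, given by the recursion (4)–(9). The Lorentz exception of [1] is one member of a continuous family of such limits.

## Appendix A: Operator Bounds and Batching

We use the following fact about a uniform permutation $\varpi$ of $m$ points. If $|a|_\infty\le1$ and $\bar a$ is the mean of $a$, then

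$$\sum_ib_i(a_{\varpi(i)}-\bar a)\ \text{ is }C|b|\text{-sub-Gaussian, with variance at most }\frac{|b|^2|a|^2}{m-1}.\tag{A1}$$

The variance is a direct computation. For the tail bound, separate the positive and negative $b_i$, and use negative association [18] and Hoeffding's lemma.

For a matrix $Y$ with $P$ rows, put

$$m_Y(\delta)=N^{-1/2}\sup\{|Y^\top a|:\ |a|_\infty\le1,\ |a|_1\le\delta N\}.$$

Call $Y$ *tame* if there is a finite function $m$ with $m(0+)=0$ such that $\mathbb P(m_Y(\delta)\le m(\delta))\to1$ for each $\delta>0$.

**Lemma A1.** The matrices $\overline C$, $H^{1/2}$, $X/\sqrt N$ and $X^{\mathrm G}/\sqrt N$ are tame.

*Proof.* By convexity it suffices to consider $a\in\{0,\pm1\}^P$ with at most $\lceil\delta N\rceil$ nonzero entries. There are at most $e^{h(\delta)N}$ such vectors, with $h$ bounded and $h(0+)=0$.

By (A1), the entries of $\overline C^\top a$ are independent and uniformly sub-Gaussian, with second moment at most $C\delta$. Cauchy–Schwarz gives

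$$\mathbb E\exp\big((\overline C^\top a)_r^2/C\big)\le1+C\sqrt\delta .$$

Markov's inequality and a union bound then give $m_{\overline C}(\delta)^2\le C(\sqrt\delta+h(\delta))$ with probability tending to one.

Given $\overline C$, the function $z\mapsto a\cdot f(\overline Cz)$ is odd and has Lipschitz constant at most $C\sqrt N\,m_{\overline C}(\delta)$. It is therefore sub-Gaussian with that constant. This bounds its variance $a^\top Ha$, which handles $H^{1/2}$.

Each of $|X^\top a|^2$ and $|X^{\mathrm G\top}a|^2$ is a sum of $N$ independent squares of variables with this sub-Gaussian bound. The same union bound finishes the proof. ∎

**Stability.** By duality, a tame matrix satisfies $|Yw|_1\le C\sqrt N|w|$. Suppose that in each step of (11) or (12) we change the updates by bounded arrays of $\ell_1$ norm at most $\delta N$. Since $\Phi$ is bounded and Lipschitz, induction over the steps bounds the resulting changes in $w^t$ and, in $\ell_1$ norm, in $u^t/N$ or $\bar u^t/N$. With probability tending to one, these changes are at most a quantity that vanishes with $\delta$.

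**Lemma A2.** Let $c$ have a fixed law with $\mathbb E\,cc^\top\preceq(C_0/N)I$, and let $x=f(F^\top c)$. For some $C$ and all $y\ge C$,

$$\mathbb P_F\big(\|\mathbb E_c\,xx^\top\|>y\big)\le e^{-Ny/C}.$$

*Proof.* For a unit vector $e$, consider $F\mapsto(\mathbb E_c(e\cdot x)^2)^{1/2}$. This function is $C/\sqrt N$-Lipschitz. Its mean is at most $\|f\|_\infty$, because given $c$ the entries of $x$ are independent and centered. Apply Gaussian concentration and a union bound over a $1/2$-net of the sphere. ∎

*Proof of Proposition 1.* Condition on the first $\mu\le\tau N$ latent vectors. The coordinates of $c_{\mu+1}$ are then independent, with second moments at most $C/(P-\mu)$. Its mean is $-\sum_{\mu'\le\mu}c_{\mu'}/(P-\mu)$, which has norm $O(N^{-1/2})$ uniformly in $\mu$ by Lemma A1.

These conditional laws do not depend on $F$. By Lemma A2, with probability tending to one, all conditional second moment matrices of $x_{\mu+1}$ have norm at most $C$. Let $\Omega_N$ be this event, and stop both processes at the first violation.

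Write the increment in (1) as $U_\mu(z)/N$, with $z=(w,v)$. Let $\mathbb E_\mu$ denote conditioning on $F,\widetilde W,w_0$ and the earlier samples. Before stopping, Cauchy–Schwarz and $|x|^2\le CN$ give

$$|\mathbb E_\mu[U_\mu(z)-U_\mu(z')]|\le C|z-z'|,\qquad\mathbb E_\mu|U_\mu(z)-U_\mu(z')|^2\le CN|z-z'|^2 .$$

Likewise, $|\mathbb E_\mu U_\mu|\le C$ and $|U_\mu|^2\le CN$. Splitting sums into drift and martingale parts gives $\mathbb E|\hat z_\mu-\hat z_{\mu'}|^2\le C|\mu-\mu'|/N$, and then

$$\mathbb E|z_\mu-\hat z_\mu|^2\le\frac CN\sum_{\mu'<\mu}\big(\mathbb E|z_{\mu'}-\hat z_{\mu'}|^2+\Delta\big).$$

Grönwall's inequality concludes the proof. ∎

## Appendix B: Replacement of the Features

We prove Proposition 2 by Lindeberg's method, as in [6], but we exchange features instead of samples. Condition on $\overline C$ and $\widetilde W$.

**Trimming.** The Grothendieck–Pietsch theorem [17] states that any matrix $Y$ with $P$ rows has a set of at most $\delta P$ rows whose deletion leaves operator norm at most

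$$2(\delta P)^{-1/2}\sup_{|a|_\infty\le1}|Y^\top a|.$$

By Lemma A1 and stability, we may delete these samples, assume $\|\overline C\|\le C_\delta$, and let $\delta\to0$ at the end. It then suffices to compare

$$\mathcal S=\frac1N\sum_{\mu\in I_t}\psi(u^t_\mu,\nu_\mu)$$

in the two models, for bounded $\psi$ with three bounded derivatives.

A column $\mathbf x$ of either $X$ or $X^{\mathrm G}$ is now a centered Lipschitz image of a Gaussian vector, with covariance $H$. It is sub-Gaussian, and the Gaussian Poincaré inequality gives

$$\operatorname{Var}(\mathbf x^\top\mathsf M\mathbf x)\le C\|\mathsf M\|_{\rm HS}^2 .\tag{B1}$$

Write $Y\prec y$ if $\|Y\|_{L^p}\le C_py$ for every $p$. By Lemma A2 and the usual bound on $\|A\|$, any matrix formed from columns of both types has norm $\prec\sqrt N$.

**Adding one column.** Fix a column $\mathbf x$, and let $X_\circ$ contain the others. Let $W=(W^t)_t$ be $\sqrt N$ times the weights attached to $\mathbf x$. Stack all times, put $\mathsf G=X_\circ X_\circ^\top/N$, and let $\mathcal L$ denote summation over strictly earlier times. Then

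$$u=X_\circ w^0_\circ+\mathsf G\mathcal L\Phi(u)+\mathbf xW^\top/\sqrt N,\qquad W=W^0+\mathcal L\Phi(u)^\top\mathbf x/\sqrt N .\tag{B2}$$

Let $u_\circ$ solve the first equation without its last term. It is independent of $(\mathbf x,W^0)$. All derivatives below are evaluated at $u_\circ$.

The equation is causal, so an added source changes its solution by at most $C(1+\|\mathsf G\|)^J$ times the norm of the source. In particular, $R=(I-\mathsf G\mathcal L\Phi')^{-1}$ has norm $\prec1$. Since $\Phi(u_\circ)^\top\mathbf x/\sqrt N\prec1$, induction over time gives $|W|\prec1$.

Define

$$d_1=R(\mathbf xW^\top)/\sqrt N,\qquad d_2=\tfrac12R\,\mathsf G\mathcal L\,\Phi''[d_1,d_1].$$

Because $R$ is independent of $\mathbf x$, every entry of $d_1$ is $\prec N^{-1/2}$. Hence $|d_1|_4\prec N^{-1/4}$ and $|d_2|\prec N^{-1/2}$. By Taylor's formula, $u_\circ+d_1+d_2$ solves the first equation of (B2) up to a source of norm at most

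$$C\|\mathsf G\|\,\big(|d_1|_4^3+|d_1|_4|d_2|+|d_2|^2\big)\prec N^{-3/4}.$$

Therefore $|u-u_\circ-d_1-d_2|\prec N^{-3/4}$. Expanding $\psi$ gives

$$N(\mathcal S-\mathcal S_\circ)=\sum_aW_a\frac{p_a\cdot\mathbf x}{\sqrt N}+\sum_{a,a'}W_aW_{a'}\frac{\mathbf x^\top\mathsf M_{aa'}\mathbf x}N+O_\prec(N^{-1/4}),\tag{B3}$$

where $a,a'$ range over the finitely many components of $W$.

The coefficients in (B3) are independent of $(\mathbf x,W^0)$, and $|p_a|\prec\sqrt N$. Each $\mathsf M_{aa'}$ is a finite sum of matrices $R_1^\top\operatorname{diag}(m)R_2$, where $R_1,R_2$ are blocks of $R$ and $|m|\prec\sqrt N$. Thus $\|\mathsf M_{aa'}\|_{\rm HS}\prec\sqrt N$. Diagonalizing its symmetric part shows that $\mathbf x^\top\mathsf M_{aa'}\mathbf x/N\prec1$.

The second equation of (B2) becomes

$$W=W^0+\mathcal L\Phi(u_\circ)^\top\mathbf x/\sqrt N+\mathsf OW+O_\prec(N^{-1/2}).$$

Here $\mathsf O$ is strictly triangular in time, with entries of the form $\mathbf x^\top\mathsf M\mathbf x/N$, where $\mathsf M$ is independent of $\mathbf x$ and $\|\mathsf M\|\prec1$.

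**Exchanging the column.** By (B1), we may replace each quadratic form in $\mathsf O$ and (B3) by $\operatorname{tr}(\mathsf MH)/N$, at an $L^1$ cost of $O(N^{-1/2})$. After this replacement, $W$ is linear in $(W^0,\mathbf x)$ and (B3) is quadratic. Its expectation is therefore the same for both types of column.

Each exchange changes $\mathbb E\mathcal S$ by $O(N^{-5/4})$, so the total change is $O(N^{-1/4})$. Finally, $\mathcal S-\mathcal S_\circ\prec1/N$, and the Efron–Stein inequality gives $\operatorname{Var}\mathcal S=O(1/N)$ in both models. ∎

## Appendix C: The Collision Limit

This appendix proves Proposition 3. Put $s_\mu=|c_\mu|$.

### 1. Reduction to particles

Project $f(z\cdot c_\mu)$ onto sums of functions of a single coordinate $z_r$. This splits $H=H'+H''$, with $H''\succeq0$ and

$$H'_{\mu\mu'}=\sum_{r,k}\varphi_k(c_{\mu r},s_\mu)\,\varphi_k(c_{\mu'r},s_{\mu'}).$$

**Lemma C1.** $\mathbb E|H''_{12}|=o(1/N)$.

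*Proof.* Let $U,U'$ be centered Gaussians with variances $s_1^2,s_2^2$ and covariance $a$. Put

$$h(a)=\mathbb Ef(U)f(U')-a\beta(s_1)\beta(s_2).$$

Price's formula and the oddness of $f$ give $|h(a)|\le C|a|^3$ and $|h'|\le C$. With $a_r=c_{1r}c_{2r}$,

$$H''_{12}=h\Big(\sum_ra_r\Big)-\sum_rh(a_r).$$

The $a_r$ are independent, and (2) gives $\mathbb Ea_r^2+|\mathbb Ea_r|\le C/N^2$.

Fix $\delta$, call $a_r$ large if $|a_r|>\delta$, and let $a_*$ be the sum of the other terms. As $N\to\infty$, we have $\mathbb Ea_*^2\le C/N$ and $\mathbb Ea_*^4\le C\delta^2/N+o(1/N)$. Hence $\mathbb E|a_*|^3\le C\delta/N+o(1/N)$.

The small terms of $\sum_rh(a_r)$ have total expected modulus at most $C\delta/N$. The rest of $H''_{12}$ is bounded in three cases.

- If no term is large, it is at most $C|a_*|^3$.
- If exactly one term is large, it is at most $C|a_*|$. By independence, this case contributes $O_\delta(N^{-3/2})$.
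- Two or more large terms occur with probability $O_\delta(N^{-2})$, and $|H''_{12}|\le\|f\|_\infty^2$.

Let $\delta\to0$. ∎

Set $V_\mu=H''_{\mu\mu}\ge0$ and $H^\sharp=H'+\operatorname{diag}(V)$. By Lemma C1, the entries of $H-H^\sharp$ have total modulus $o_{\mathbb P}(N)$. The Powers–Størmer inequality [21] bounds $\|H^{1/2}-H^{\sharp1/2}\|_{\rm HS}^2$ by the trace norm of $H-H^\sharp$, which is thus $o_{\mathbb P}(N)$. By stability, we may replace $H$ by $H^\sharp$ in (12) and (13).

Realize the Gaussian field through independent sequences $\xi_{rk}$ and $\zeta_\mu$ of covariance $q$. Since $\mathbf y^t$ vanishes on $I_t$, the process becomes, for $\mu\in I_t$,

$$\bar u_\mu^t=\sum_{r,k}\varphi_k(c_{\mu r},s_\mu)\theta_{rk}^t+\sqrt{V_\mu}\,\zeta_\mu^t,\qquad Z_{rk}^t=\sum_{\mu\in I_t}\varphi_k(c_{\mu r},s_\mu)\bar\Phi_\mu^t .\tag{C1}$$

Here $\theta_r^t=\xi_r^t+\omega_r^t$, and $\omega_r$ obeys (9).

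### 2. Random permutations

The next lemma is a form of Kallenberg's limit theorem for exchangeable sums [13].

**Lemma C2.** Let $b^{(m)}\in\mathbb R^m$ have point measures converging to $\sum_j\delta_{b_j}$, sums converging to $S$, and squared norms converging to $\sum_jb_j^2+\varsigma^2$. Let $y_1,\dots,y_m$ be points of a Polish space whose empirical law converges to $\pi$. Match the entries with the points uniformly at random.

Then the points matched with the atoms converge in law to i.i.d. variables $Y_j\sim\pi$. Jointly, for bounded continuous $G$,

$$\sum_ib_i^{(m)}G(y_{\varpi(i)})\Rightarrow S\,\mathbb EG+\sum_jb_j\big(G(Y_j)-\mathbb EG\big)+\varsigma\,\mathcal N(0,\operatorname{Cov}G).$$

*Proof.* Subtracting the empirical mean of $G$ produces the first term. The boundedly many entries of modulus above $\delta$ sample without replacement, so their points are asymptotically i.i.d. Condition on them, and apply the combinatorial central limit theorem [18] to the remaining entries.

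For a scalar projection with standard deviation $\varsigma'$, the error in Kolmogorov distance is $O(\delta/\varsigma'^3)$. If $\varsigma'$ is small, both that projection and its Gaussian counterpart are small. Let $\delta\to0$. ∎

### 3. Induction over batches

At step $t$, the *record* of column $r$ consists of:

- its profile;
- the point measure, sum and sum of squares of its entries in each batch;
- $\widetilde W_r$, $\xi_r$ and $Z_r^0,\dots,Z_r^{t-1}$.

We prove that the empirical law of the records converges in probability to the law of the particle's record. We also prove that $\|\theta_r^t\|$ has bounded moments of all orders.

For $t=0$ the records are i.i.d. Lemma C2, applied to the batch labels, gives the sets $\mathcal J_t$ and the sums (4), which are sub-Gaussian by (A1). The squares of entries smaller than $\delta$ divide among the batches in proportion to batch size, up to variance $O(\delta^2)$. So the sum of squares in batch $t$ converges to $\sum_{j\in\mathcal J_t}b_j^2+\epsilon\sigma^2$.

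Assume the claim at step $t$, and condition on all records and on the earlier batches. The entries of the different columns are then placed in $I_t$ by independent uniform permutations.

**Rows.** To each row attach $Y_\mu=(\Xi_\mu,s_\mu,L_\mu,\zeta_\mu)$, where

$$\Xi_\mu=\sum_r\delta_{(c_{\mu r},\theta_r^t,\widetilde W_r)},\qquad L_\mu=\sum_rc_{\mu r}T_r^t .$$

Formula (6), evaluated at $Y_\mu$, is exactly (C1), and it gives $V=V_\mu$.

These are sums of independent terms, with $\mathbb P(|c_{\mu r}|>\delta)\le C/(\delta^2n)$. Since $D/n\to1/(\epsilon\kappa)$, the induction hypothesis gives the following limits.

- The intensity of $\Xi_\mu$ converges to $\Pi_t$ away from $b=0$.
- The mean of $L_\mu$ converges to $\mathbb E[S^tT^t]/(\epsilon\kappa)$.
- As $N\to\infty$ and then $\delta\to0$, entries smaller than $\delta$ contribute covariance $\mathbb E[\sigma^2T^tT^{t\top}]/\kappa$ to $L_\mu$. They contribute the constant $\mathbb E\sigma^2/\kappa$ to $s_\mu^2$.

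The same small entries contribute $O(\delta)$ to the sum of third absolute moments, and to the mean of $\int|b|^3(1+\|\theta\|)\,d\Xi_\mu$. The classical limit theorem for infinitesimal triangular arrays [14] now gives $Y_\mu\Rightarrow Y$, with $Y$ as in (5). Here $\Xi$ carries the topology of weak convergence of $|b|^3(1+\|\theta\|)\Xi$. By (3), the functions $\lambda$, $V$, $G$ and $\partial_LG$ are continuous in this topology.

A given column has large entries in two specified rows with probability $O_\delta(n^{-2})$. For a function of its entry, the covariance between the two rows is $-1/(n-1)$ times the variance. The same limit theorem therefore shows that two rows converge to independent copies of $Y$. Hence the empirical law of the rows converges in probability to the law of $Y$. This remains true if one or two columns are deleted.

**Columns.** Let $Y_\mu^{(r)}$ be the row with column $r$ deleted. Let $Q_\mu$ be a sufficiently large fixed power of

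$$C+\|\theta_r^t\|+|\widetilde W_r|+|L|+s+|\zeta|+\int|b|^3\|\theta\|\,d\Xi,$$

evaluated at $Y_\mu^{(r)}$. It does not depend on the permutation of column $r$. It has bounded moments by Rosenthal's inequality.

Inserting an entry $b$ shifts $L$ by $bT_r^t$. By (3), it changes $\beta(s)$, $V$, and the sum over $k\ge3$ in (6) by $O(b^2Q_\mu)$. In particular,

$$|G(Y_\mu)-G(Y_\mu^{(r)})|\le|c_{\mu r}|\,Q_\mu .\tag{C2}$$

Write

$$Z_{r1}^t=\sum_\mu c_{\mu r}G(Y_\mu^{(r)})+\sum_\mu c_{\mu r}\big(G(Y_\mu)-G(Y_\mu^{(r)})\big).\tag{C3}$$

The first sum has bounded moments by (A1), and the second by (C2) and (2). Also $|Z^t_{rk}|\le Ck^{-3/2}$ for $k\ge3$. This proves the moment bound at step $t+1$. The same decomposition shows that the first series in (7) is an $L^2$-convergent series plus an absolutely convergent one.

Consider the terms of the second sum in (C3) with $|c_{\mu r}|\le\delta$. First make every change except the change of $V$. By Taylor's formula, these terms contribute

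$$\sum_{|c_{\mu r}|\le\delta}c_{\mu r}^2\,\partial_LG(Y_\mu^{(r)})\,T_r^t\tag{C4}$$

up to $O(\delta)$ in $L^1$.

Then change $V$. The resulting change in $G$ is $O(|c_{\mu r}|Q_\mu)$. Its mean over $\zeta_\mu$ is of order $c_{\mu r}^2$, because a Gaussian average of $\Phi$ is Lipschitz in the variance. The $\zeta_\mu$ are independent, so the total contribution of this change is also $O(\delta)$ in $L^1$.

By (A1) and the limit of the rows, (C4) converges to $\epsilon\sigma^2\,\mathbb E[\partial_LG]\,T^t$ as $N\to\infty$ and then $\delta\to0$. For $k\ge3$, entries smaller than $\delta$ contribute $O(\delta k^{-3/2})$ to $Z^t_{rk}$.

What remains is the first sum in (C3) and the boundedly many terms with $|c_{\mu r}|>\delta$. Apply Lemma C2 conditionally on the rows $Y_\mu^{(r)}$, with $\varsigma^2=\epsilon\sigma^2$. Letting $\delta\to0$ gives exactly (7), jointly with the record of the column.

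**Two columns.** Delete a second column $r'$ from the rows in these remaining terms. By (C2), the values of $G$ change by $O(n^{-1/2})$ in mean square. By (A1), the first sum in (C3) then changes by $o_{\mathbb P}(1)$. In the rows containing the large entries of column $r$, the entries of column $r'$ tend to zero.

Both columns can therefore be evaluated against the rows $Y_\mu^{(r,r')}$. Given these rows, their permutations are independent, so their updated records converge to independent copies of the particle's record. For exchangeable particles, this implies convergence of the empirical law [20]. The induction is complete.

The limit of the rows is the predicted limit. With $H^\sharp$ in place of $H$, the two expressions in (13) are the empirical versions of (8). They converge by the moment bounds and the summability of $k^{-3/2}$. ∎

## Appendix D: Integrating Out the Gaussian Matrix

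We prove Proposition 4 by the Gaussian conditioning method [19]. Condition on $\overline C$ and $\widetilde W$, and put $z^t=H^{1/2}\bar\Phi^t$.

**Coordinates.** Let $\mathcal E$ be the span in $L^2$ of the components of $\mathsf w^0,\mathsf g^0,\dots,\mathsf g^{J-1}$. Apply Gram–Schmidt in this order, skipping components that lie in the span of their predecessors. This gives an orthonormal basis $o_1,\dots,o_m$, whose first $K$ elements are the components of $\mathsf w^0$.

For independent standard Gaussian vectors $g_j\in\mathbb R^P$, define a linear map by $\mathsf No_j=g_j$. Then $\boldsymbol\xi^t=\mathsf N\mathsf w^t$ has the required law.

Each $j>K$ corresponds to a component of some $\mathsf g^t$, and hence to a column of $z^t$. Orthonormalize these columns to obtain unit vectors $p_j$, choosing an arbitrary orthogonal unit vector if a residual vanishes. By causality, $p_j$ depends only on $g_1,\dots,g_{j-1}$.

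Put $p_j=0$ for $j\le K$, and define $\mathsf Bo_j=\sqrt Np_j$. The first limit in (13), and then the recursions (9) and (12), give

$$z^t=\mathsf B\mathsf g^t+o_{\mathbb P}(\sqrt N),\qquad H^{1/2}\mathbf y^t=\mathsf B\mathsf w^t+o_{\mathbb P}(\sqrt N).\tag{D1}$$

**The coupling.** We now construct the $g_j$ from $A$. Orthonormalize the columns of $w^0$ to obtain $e_1,\dots,e_K$, and set $g_j=Ae_j$ for $j\le K$.

For $j>K$, reveal $A^\top p_j$. Since $p_j$ is orthogonal to the earlier $p_l$, the component of $A^\top p_j$ orthogonal to $e_1,\dots,e_{j-1}$ is a fresh standard Gaussian on that subspace. Let $e_j$ be its direction. Its length is $\sqrt N+O_{\mathbb P}(1)$.

Next reveal $Ae_j$. Its component along $p_j$ is that same length. Its components along the earlier $p_l$ vanish, because $A^\top p_l$ lies in the span of $e_1,\dots,e_l$. The rest is a fresh standard Gaussian on the orthogonal complement of the $p_l$, $l\le j$. Complete it with independent Gaussians to a standard vector $g_j$, independent of the past.

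With $O_{\mathbb P}(1)$ errors, we have shown that

$$Ae_j=g_j+\sqrt Np_j,\qquad A^\top p_j=\sqrt Ne_j+\sum_{l<j}(p_j\cdot g_l)e_l .$$

The sum may be extended to all $l$, since $p_j\cdot g_l=O_{\mathbb P}(1)$ for $l\ge j$. Define $\mathsf Eo_j=e_j$. Using $\|A\|=O_{\mathbb P}(\sqrt N)$ and (D1), we obtain

$$A\mathsf E=\mathsf N+\mathsf B+O_{\mathbb P}(1),\qquad A^\top z^t/N=\mathsf E\big(\mathsf g^t+\mathsf N^*z^t/N\big)+o_{\mathbb P}(1).\tag{D2}$$

We claim that

$$\mathsf N^*z^t/N\to\sum_{t'\le t}\chi^{tt'}\mathsf w^{t'} .$$

Tested against $\mathsf w^0,\dots,\mathsf w^t$, this is the second limit in (13). If $h\in\mathcal E$ is orthogonal to these variables, then $\mathsf Nh$ is independent of $z^t$, so $z^{t\top}\mathsf Nh/N\to0$. This proves the claim.

**Conclusion.** We show by induction that $w^t=\mathsf E\mathsf w^t+o_{\mathbb P}(1)$. This holds at $t=0$. If it holds at $t$, then (D1) and (D2) give

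$$Aw^t=\boldsymbol\xi^t+H^{1/2}\mathbf y^t+o_{\mathbb P}(\sqrt N).$$

Since $H^{1/2}$ is tame, it follows that $|u^t-\bar u^t|_1=o_{\mathbb P}(N)$, and then that $H^{1/2}\Phi^t(u^t)=z^t+o_{\mathbb P}(\sqrt N)$. Equations (11), (D2) and (9) now give the assertion at $t+1$. ∎
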